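\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Coll}{\mathsf{Coll}}
\newcommand{\Ada}{\mathsf{Ada}}
\newcommand{\Non}{\mathsf{Non}}
\newcommand{\bP}{\overline{\Phi}}

\begin{document}

\title{Exact Collectivity Gaps and the Limiting Adaptivity Gap of Deletion Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who ask for their data to be unlearned can harm a model more if they coordinate, or if they react to earlier deletions. Cianfarani and Cohen measure these advantages in a learning problem with Poisson subpopulations. They show that the collectivity gap is at least $3/2$ and the adaptivity gap is at least $1.064$, and they leave upper bounds open. We prove that with $m$ subpopulations the collectivity gap is exactly $m$, for every deletion budget. If instead the budget grows and the ratio of dataset size to budget tends to $M$, the worst gap is exactly $\lfloor M\rfloor+1$. Adaptivity is worth much less. Its gap never exceeds $2$, and as the budget grows the worst gap over all instances converges to an explicit Gaussian constant $\gamma^*\approx1.086$. We also show that optimal adaptive requesters must sometimes interrupt the deletion of a subpopulation, contrary to a conjecture of the same authors.
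\end{abstract}
\begin{IEEEkeywords}
Data Deletion, Machine Unlearning, Stochastic Knapsack.
\end{IEEEkeywords}

\section{Introduction}
A right to erasure lets data subjects decide which training points a model will lose. How much the model suffers depends on what they know when they decide. Cianfarani and Cohen~\cite{cc} separate two sources of knowledge. A \emph{collective} requester sees the training set, which an \emph{individual} requester does not. An \emph{adaptive} requester sees the model after each deletion, while a \emph{nonadaptive} one sees only the initial model.

In their learning problem, the model forgets a subpopulation only when all of its records are gone. Two examples show how each kind of knowledge helps.

\vspace{4pt}
\noindent\textbf{Example 1 (Pooling Counts).} There are ten groups, each of which is probably a little too large to erase within the deletion budget. Users who pool their counts can target a group that happens to be small enough. Users acting alone find out only after spending nearly the whole budget on one group.

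\vspace{4pt}
\noindent\textbf{Example 2 (Watching the Model).} Two groups each need about half the budget, and a third needs a fifth. Once the first is forgotten, users know how much budget is left. They can attempt the second if enough remains, and otherwise settle for the third.

\vspace{4pt}
We show that, suitably tuned, these examples are the worst cases: the first for every budget, and the second as the budget grows.

\subsection{Contributions}
Table~\ref{tab:gaps} compares our bounds with those of~\cite{cc}.

\subsubsection{Bounding the Value of Adaptivity}
The individual adaptivity gap is at most $2$ (Theorem~\ref{thm:two}). Its worst case at budget $k$ converges to a constant $\gamma^*\in(1.0863,1.0865)$ as $k\to\infty$ (Theorem~\ref{thm:limit}). The upper bound allows any number of subpopulations, any frequencies, and arbitrary switching between subpopulations.

\subsubsection{Determining the Value of Collectivity}
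Both collectivity gaps equal the number of subpopulations (Theorem~\ref{thm:m}), so neither is bounded by a constant. We also find their exact asymptotic dependence on the fraction of the data that may be deleted (Theorem~\ref{thm:fraction}).

\subsubsection{Showing That Preemption Is Necessary}
Conjecture~1 of~\cite{cc} asserts that an optimal individual requester finishes each subpopulation before moving to another. For adaptive requesters this fails with three subpopulations (Theorem~\ref{thm:preempt}).

\begin{table*}
\centering
\begin{tabular}{lcc}
\toprule
Gap & Known \cite{cc} & This paper\\
\midrule
Individual adaptivity, all instances & $\ge1.064$ & between $\gamma^*$ and $2$\\
Individual adaptivity, $k\to\infty$ & -- & exactly $\gamma^*\approx1.086$\\
Collectivity (adaptive or nonadaptive), $m\ge2$ subpopulations & $\ge3/2$ & exactly $m$, for every $k$\\
Collectivity (adaptive or nonadaptive), $k\to\infty$ and $N/k\to M$ & $\ge3/2$ at $M=2$ & exactly $\lfloor M\rfloor+1$\\
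\bottomrule
\end{tabular}
\vspace{4pt}
\caption{\textbf{Worst-case gaps.} The budget is $k$ and the expected dataset size is $N$.}
\label{tab:gaps}
\end{table*}

\section{Related Work}
Machine unlearning goes back to Cao and Yang~\cite{cao}, and Ginart et al.~\cite{ginart} formalize exact deletion. Gupta et al.~\cite{gupta21} study guarantees against requests that depend on published models. Our question is closer to the data strikes of Vincent et al.~\cite{vincent}, since it concerns the accuracy lost when unlearning is perfect. The model and the questions come from~\cite{cc}, whose learning problem draws on Feldman~\cite{feldman}. We know of no later improvement to their bounds.

\subsection{Stochastic Knapsack}
Dean, Goemans, and Vondr\'ak~\cite{dgv} place the adaptivity gap of stochastic knapsack between $5/4$ and $4$. Barak and Talgam-Cohen~\cite{barak} raise the lower bound to $1+1/e$. These lower bounds use non-Poisson sizes, and the upper bound concerns policies that cannot interrupt an item. Gupta et al.~\cite{gkmr} and Ma~\cite{ma} give constant-factor approximations with correlated rewards, cancellation, and preemption. Ma also gives a non-Poisson instance in which preemption helps.

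\subsection{Techniques We Build On}
Theorem~\ref{thm:two} uses the truncated sizes of~\cite{dgv} and their comparison of a greedy order with the best single item. The lower bound in Theorem~\ref{thm:limit} uses a thresholded requester from~\cite{cc}, on instances of the shape suggested by their grid search. We tune the instance so that all nonadaptive orders tie, a device used in~\cite{barak}. One part of the upper bound replays a random path of the adaptive policy, as in stochastic probing~\cite{gns}. The instance for Theorem~\ref{thm:m} extends the two-subpopulation example of~\cite{cc}.

\section{Modeling Deletion Requests}
\subsection{Notation and Problem Setup}
An instance consists of means $\lambda_1,\dots,\lambda_m>0$ and an integer budget $k\ge1$. Put $N=\sum_i\lambda_i$. Subpopulation $i$ has a uniformly random binary label and appears $n_i\sim\Poi(\lambda_i)$ times in the training set. All of these variables are independent.

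The learner memorizes the labels it sees and predicts a fair coin elsewhere. Unlearning is retraining, and requesters observe models in full. A model therefore reveals exactly which labeled subpopulations are present. Deleting the last copy of $i$ raises the error by $\lambda_i/(2N)$, and other deletions have no effect.

We call subpopulation $i$ an \emph{item} of \emph{size} $n_i$ and \emph{value} $\lambda_i$. It is \emph{touched} when its first copy is deleted and \emph{finished} when its last copy is deleted. The value of a run is the total value of its finished items, which is $2N$ times the increase in error. A set $S$ \emph{fits} if $n(S)\le k$, where $n(S)=\sum_{i\in S}n_i$. Other sums over sets are written in the same way.

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bP=1-\Phi$. ``With high probability'' means with probability $1-o(1)$ as $k\to\infty$.

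\subsection{Individual and Collective Requesters}
\begin{definition}[Requesters \cite{cc}]
A collective requester may choose its $k$ deletions using the entire training set. An individual requester deletes the remaining point of highest score. The score is a fixed function, without ties, of the labeled point and the models published so far. It is nonadaptive if the score uses only the point and the initial model.
\end{definition}

Let $\Non\le\Ada\le\Coll$ be the optimal expected values of individual nonadaptive, individual adaptive, and collective requesters, each class being taken to contain the previous one. A collective requester can compute its best deletions in advance, so adaptivity does not help it \cite[Theorem~1]{cc}. The \emph{adaptivity gap} is the supremum of $\Ada/\Non$. The adaptive and nonadaptive \emph{collectivity gaps} are the suprema of $\Coll/\Ada$ and $\Coll/\Non$.

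\section{Characterizing Individual Requesters}
The initial model reveals the \emph{support} $\{i:n_i\ge1\}$. Given the support, a nonadaptive individual requester is an ordering of its items. An adaptive one is a \emph{policy}: at each step it picks an unfinished item, deletes a copy, and learns whether the item has finished. Indeed, the published models carry exactly this information, and any policy can be implemented by giving its chosen item the top score. The labels serve only as independent coins, which do not improve the optimum.

For a fixed support, write $V$ and $A$ for the optimal expected values of an order and of a policy. Then $\Non$ and $\Ada$ are the averages of $V$ and $A$ over supports.

Given the support, the sizes are independent Poisson variables conditioned to be positive. Write $F_i$ for the distribution function of such a size and $\mu_i=\lambda_i/(1-e^{-\lambda_i})$ for its mean. We use four elementary facts.
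\begin{enumerate}
\item[(F1)] The mass function is log-concave, so the hazard rate $\Pr[n_i=t\mid n_i\ge t]$ is nondecreasing. In particular $\E[n_i-t\mid n_i>t]\le\mu_i$.
\item[(F2)] We have $\max(1,\lambda_i)\le\mu_i\le1+\lambda_i$ and $\Var(n_i)=\lambda_i-(\mu_i-1)(\mu_i-\lambda_i)\le\lambda_i$.
\item[(F3)] If $\lambda_i>k$, the mass function increases on $\{1,\dots,k\}$. Hence $rF_i(t)\le tF_i(r)$ for integers $0\le t\le r\le k$.
\item[(F4)] Placing $i$ first shows that $V\ge\lambda_iF_i(k)$.
\end{enumerate}
A policy touches at most $k$ items, and we may draw each size at the moment the item is touched.

\section{Theoretical Results}
\subsection{Adaptivity Gap (Every Budget)}
Because hazard rates increase, a policy cannot improve an item's value per deletion by abandoning it early. A greedy order therefore loses only on the item it is deleting when the budget runs out.

\begin{theorem}\label{thm:two}
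On every support, $A\le\min(k,2V)$. In particular, the individual adaptivity gap is at most $2$.
\end{theorem}
\begin{proof}
The ratio $F_i(t)/\E\min(n_i,t)$ is the average of the first $t$ hazard rates with weights $\Pr[n_i\ge j]$. By (F1) it increases to $1/\mu_i$. Thus
\[\rho_i:=\lambda_iF_i(k)/\E\min(n_i,k)\le1.\]
Let $d_i$ be the number of deletions an optimal policy spends on $i$. Fix all other sizes, and let $t\le k$ be the number it would spend if $i$ never finished. Then $d_i=\min(n_i,t)$, and $i$ finishes exactly when $n_i\le t$. It follows that $A\le\E\sum_i\rho_id_i\le k$.

For every realization of the sizes, the order of decreasing $\rho_i$ maximizes $\sum_i\rho_id_i$ subject to $0\le d_i\le n_i$ and $\sum_id_i\le k$. Let $G_i$ be the event that this order finishes $i$, and $O_i$ the event that it touches $i$ without finishing it. Since $G_i\cup O_i$ is independent of $n_i$,
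\begin{align*}
A&\le\sum_i\lambda_iF_i(k)\Pr[G_i\cup O_i]\\
&=\sum_i\lambda_i\Pr[G_i]+\sum_i\lambda_i\Pr[O_i,\ n_i\le k].
\end{align*}
The first sum is at most $V$. Given the earlier sizes, $O_i$ imposes only a lower bound on $n_i$, so $\Pr[O_i,n_i\le k]\le\Pr[O_i]F_i(k)$. The events $O_i$ are disjoint, so (F4) bounds the second sum by $V$.
\end{proof}

\subsection{Adaptivity Gap (Large Budgets)}
Let $X,Y$ be jointly normal and standard, with correlation $\sin\theta$. Let $C_\theta(u,z)$ be the covariance of $\one[X<u]$ and $\one[Y\le z]$. Plackett's identity~\cite{plackett} gives
\begin{equation}\label{eq:plackett}
C_\theta(u,z)=\frac{e^{-z^2/2}}{2\pi}\int_0^\theta
\exp\Bigl(-\frac{(u-z\sin t)^2}{2\cos^2t}\Bigr)dt.
\end{equation}
Define
\begin{equation}\label{eq:eta}
\eta=\max_{u,z}\frac{C_{\pi/4}(u,z)}{1+\Phi(z)},\qquad\gamma^*=1+\eta.
\end{equation}
For a given $z$ the best choice is $u=(\sqrt2-1)z$. There, Jensen's inequality and the bound $1$ on the integrand give
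\[\tfrac18e^{-0.5274z^2}\le C_{\pi/4}(u,z)\le\tfrac18e^{-z^2/2}.\]
Using the left side in \eqref{eq:eta} at $z=-1/4$, and the right side for all $z$, yields $0.0863<\eta<0.0865$.

\begin{theorem}\label{thm:limit}
Let $\gamma_k$ be the supremum of $\Ada/\Non$ over all instances with budget $k$. Then $\lim_{k\to\infty}\gamma_k=\gamma^*$. Three subpopulations suffice to attain the limit.
\end{theorem}
\begin{proof}
Let $(u,z)$ attain \eqref{eq:eta}, put $p=\Phi(z)$, and take
\[\lambda_1=\lambda_2=(k-z\sqrt k)/2,\qquad\lambda_3=pk/2.\]
The standardized versions of $n_1$ and $n_1+n_2$ converge to $(X,Y)$ with $\theta=\pi/4$. In the limit, $\{1,2\}$ fits exactly when $Y\le z$. With high probability all items are present, $\{1,3\}$ and $\{2,3\}$ fit, and $\{1,2,3\}$ does not. So every order has expected value $(1+p)k/2+o(k)$.

Now finish item $1$, and continue with item $2$ if the standardized $n_1$ is below $u$ and with item $3$ otherwise. The expected value, divided by $k/2$, tends to
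\[1+\Pr[X<u,Y\le z]+p\bP(u)=1+p+C_{\pi/4}(u,z).\]
Hence $\liminf\gamma_k\ge\gamma^*$.

For the upper bound it suffices to prove $\limsup A/V\le\gamma^*$ along any sequence of instances and nonempty supports with $k\to\infty$. Since $V\le k$, we may assume that $V/k$ converges. Lemma~\ref{lem:zero} treats limit zero and Lemma~\ref{lem:positive} treats a positive limit. Both are proved in the appendix.
\end{proof}

The idea behind the upper bound is as follows. Adaptivity can help only with sets of large items whose total mean is almost exactly $k$. We draw the sizes of large items from a single Poisson process, in the order in which the policy nearly finishes them. Whether any such set fits then depends on one Gaussian variable. An exchange argument shows that the smallest item of each such set is either almost as large as possible or much smaller. This leaves a stopping problem with two kinds of options, whose value we bound in Lemma~\ref{lem:gauss}.

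\subsection{Collectivity Gap (Fixed Number of Subpopulations)}
When each item is unlikely to fit, a collective requester has $m$ chances to succeed. An individual requester effectively has one.

\begin{theorem}\label{thm:m}
For every $m,k\ge1$, both collectivity gaps over instances with $m$ subpopulations and budget $k$ equal $m$.
\end{theorem}
\begin{proof}
Only an item with $1\le n_i\le k$ can be finished, and any item can be placed first. Therefore
\[\Coll\le\sum_i\lambda_i\Pr[1\le n_i\le k]\le m\,\Non\le m\,\Ada.\]

For the lower bound, give all items the same mean $\lambda>k$ and write $F=F_i(k)$. Fix a support and a policy. Let $t_i$ be the number of deletions spent on $i$ if nothing finishes. By (F3), the probability that some item finishes is at most $\sum_iF_i(t_i)\le F$. If $j\ge1$ items finish, then $j\le1+\binom j2$, and each of these pairs has both sizes at most $k$. Thus $\Ada\le\lambda(F+m^2F^2)$.

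A collective requester finishes an item whenever some present item fits. Hence
\[\frac{\Coll}{\Ada}\ge\frac{1-\bigl(1-(1-e^{-\lambda})F\bigr)^m}{F+m^2F^2},\]
which tends to $m$ as $\lambda\to\infty$.
\end{proof}

The separation does not require vanishing utilities. Take $\lambda=k+z\sqrt k$ and let $k\to\infty$, so that $F\to\bP(z)$. For a large fixed $z$ the ratio exceeds $m-\epsilon$, while the collective requester raises the error by at least $(1-\Phi(z)^m)/(2m)-o(1)$.

\subsection{Collectivity Gap (Fixed Deletion Fraction)}
Realistic data may have many more subpopulations than $N/k$. In that case the deletion fraction controls the gap.

\begin{theorem}\label{thm:fraction}
Let $0<M<\infty$. Along any sequence of instances with $k\to\infty$ and $N/k\to M$,
\[\limsup\Coll/\Non\le\lfloor M\rfloor+1.\]
There is such a sequence with $\Coll/\Ada\to\lfloor M\rfloor+1$.
\end{theorem}
\begin{proof}
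For the upper bound we do not condition on the support. Fix a small $\epsilon>0$ and put $K=(1-\epsilon)k$, so that eventually $N<(\lfloor M\rfloor+1)K$. Item $i$ contributes at most $v_i=\lambda_i(1-e^{-\lambda_i})$ to $\Coll$. For $i\in S$, conditioning on $n_i\ge1$ leaves $n(S)$ with mean at most $\lambda(S)+1$ and variance at most $\lambda(S)$. By Chebyshev's inequality,
\begin{equation}\label{eq:safe}
\Non\ge(1-o(1))v(S)\quad\text{if }\lambda(S)\le K+\epsilon k/2.
\end{equation}

Suppose $b$ items have mean at least $K$, and let $r=\lfloor M\rfloor+1-b\ge1$. As in Theorem~\ref{thm:m}, each contributes at most $\Non$ to $\Coll$. The remaining items have total mean below $rK$. It suffices to show that they contribute at most $(r+o(1))\Non/(1-\epsilon)$ and then let $\epsilon\to0$. For $r=1$ this follows from \eqref{eq:safe}.

Let $r\ge2$. Call a remaining item \emph{heavy} if $\lambda_i>\epsilon k/2$ and \emph{light} otherwise. Let $W$ and $U$ be the total heavy and light means, and write the sum of $v_i$ over light items as $\rho U$ with $0\le\rho\le1$. There are boundedly many heavy items, and their sizes concentrate. So the remaining items contribute at most
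\[(1+o(1))\min(W,k)+\rho U.\]

Choose heavy items whose total mean $W_0\le K$ is as large as possible. Then $2W_0\ge\min(W,K)$. Add light items by decreasing mean until the total reaches $K$ or none remain. Since $v_i/\lambda_i$ increases with $\lambda_i$, \eqref{eq:safe} gives
\[\Non\ge(1-o(1))\bigl(W_0+\rho\min(U,K-W_0)\bigr).\]
It remains to check that
\[\min(W,K)+\rho U\le r\bigl(W_0+\rho\min(U,K-W_0)\bigr).\]
This is immediate if $U\le K-W_0$ or $\rho=0$. If $U>K-W_0$ and $\rho=1$, it follows from $W+U\le rK$. Linearity in $\rho$ covers the rest.

For the lower bound we may assume $b=\lfloor M\rfloor\ge1$. Fix $z>0$ and let $p=\bP(z)$. Take $b$ main items of mean $k+z\sqrt k$ and one of mean $pk$. Pad with items of mean $1/k$ so that $N/k\to\max(M,b+p)$. The padding contributes at most $1$ to any run.

With high probability every main item has size at least $\lambda_i-k^{2/3}$, and the budget cannot reach two of these thresholds. Given the support and the padding sizes, a policy thus chooses the only main item it can finish before learning anything about it. Hence $\Ada\le(p+o(1))k$. A collective requester takes one of the first $b$ items if one fits, and the last main item otherwise. Its expected value is at least $(1-(1-p)^{b+1}-o(1))k$. Letting $p\to0$ slowly gives $N/k\to M$ and a ratio tending to $b+1$.
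\end{proof}

\subsection{Preemption}
A policy \emph{preempts} if it leaves a touched, unfinished item for another. In the next example a small item is worth starting because its size informs a later choice. Once that choice is settled, the item is better postponed.

\begin{theorem}\label{thm:preempt}
For all sufficiently large $k$ there is an instance with three subpopulations in which every optimal policy, deterministic or randomized, preempts with positive probability.
\end{theorem}
\begin{proof}
Condition on the full support $\{a,b,c\}$ and set
\[\lambda_a=\sqrt k,\quad\lambda_c=k,\quad\lambda_b=kF_c(k-1)-1\sim k/2.\]
There are finitely many deterministic policies, so it suffices to show that none is both optimal and nonpreemptive.

As a benchmark, finish $a$, then attempt $c$ if $n_a=1$ and $b$ otherwise. The expected value is at least
\[\lambda_a+\lambda_b+\Pr[n_a=1]-e^{-\Omega(k)},\]
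and $\Pr[n_a=1]\ge e^{-\sqrt k}$. The set $\{b,c\}$ fits with probability $e^{-\Omega(k)}$. So a nonpreemptive policy starting with $b$ earns at most $\lambda_a+\lambda_b+e^{-\Omega(k)}$. One starting with $c$ earns at most
\begin{multline*}
kF_c(k)+\lambda_a\Pr[n_a+n_c\le k]+o(1)\\
=\lambda_b+\bigl(\varphi(0)+\bP(1)+o(1)\bigr)\sqrt k,
\end{multline*}
by Stirling's formula and the central limit theorem. As $\varphi(0)+\bP(1)<1$, both fall below the benchmark. An optimal nonpreemptive policy would therefore start with $a$.

Let $r=\lfloor\lambda_b+2\sqrt{\lambda_b}\rfloor$. With positive probability $a$ is still unfinished when $r$ deletions remain. Continuing with $a$ then earns at most $\lambda_a+\lambda_bF_b(r-1)+o(1)$. In this state $a$ has exactly one copy left with conditional probability $1-O(k^{-1/2})$. Finishing $b$ first and then returning to $a$ therefore earns at least $\lambda_bF_b(r)+(\Phi(2)-o(1))\lambda_a$. The improvement is at least
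\[\bigl(\varphi(2)/\sqrt2-\bP(2)-o(1)\bigr)\sqrt k.\]
This is positive because $\bP(2)<\varphi(2)/2$.
\end{proof}

\section{Limitations and Future Work}
We determine the limit of $\gamma_k$ but not its supremum, which lies in $[\gamma^*,2]$. Our adaptivity upper bounds let the nonadaptive order depend on the initial model, as the definition in~\cite{cc} permits. In Theorem~\ref{thm:preempt}, a randomized policy uses coins independent of the data. We do not analyze scores drawn separately for each record, or the nonadaptive half of the conjecture. All of our results concern the memorization problem, and other learners may have different gaps.

\section{Ethical Considerations}
The requesters studied here are adversarial, but they act on a stylized model and no personal data was used. The bounds describe how much accuracy a provider may lose by honoring requests. They do not give a reason to refuse them.

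\appendix
We prove the upper bound in Theorem~\ref{thm:limit}. For each $k$ the support is fixed.

\subsection{The Cost of the Finished Items}
\begin{lemma}\label{lem:mart}
Fix a policy and a class of items. Sizes outside the class may be arbitrary, provided they are independent of those inside. Within the class, let $S$ be the finished items, $R$ the touched items, and $d$ the number of deletions. Then $\Delta=(\mu(S)-d)^+$ satisfies $\E\Delta^2\le\E\lambda(R)$.
\end{lemma}
\begin{proof}
For $i$ in the class, let $W_i(t)$ be the conditional expectation of $n_i-\mu_i$ given the first $t$ steps. At most one of these martingales moves in each step, so they are orthogonal. The event $i\in R$ is independent of $n_i$, and $W_i(k)=0$ outside it. Jensen's inequality and (F2) give $\E W_i(k)^2\le\lambda_i\Pr[i\in R]$.

Suppose $i$ receives $d_i$ deletions. If it finishes, then $W_i(k)=d_i-\mu_i$. Otherwise $W_i(k)\le d_i$ by (F1). Thus $\mu(S)-d\le-\sum_iW_i(k)$, and the lemma follows.
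\end{proof}

\subsection{Instances of Small Value}
\begin{lemma}\label{lem:zero}
If $k\to\infty$ and $V/k\to0$, then $A\le(1+o(1))V$.
\end{lemma}
\begin{proof}
Call an item \emph{oversized} if $\lambda_i>k$ and \emph{ordinary} otherwise.

\emph{Ordinary items.} For large $k$ these have $F_i(k)\ge1/3$, so $\lambda_i\le3V$ by (F4). We claim that any set $S$ of at most $k$ ordinary items has $\lambda(S)\le10V$. If not, take its items by decreasing value until the total exceeds $2V$. This selects at most $k/5+1$ items, of total value at most $5V$. Each $n_i-1$ is nonnegative with mean at most $\lambda_i$. By Markov's inequality the selected items fit with high probability, which contradicts the definition of $V$.

\emph{Oversized items.} Taking ratios of successive masses gives $F_j(\lfloor k/2\rfloor)\le e^{-\Omega(k)}F_j(k)$, uniformly over oversized $j$. In any pair of finished items, one has size at most $k/2$. Sum over the at most $k^2$ pairs of positions in the order of touching, and apply (F4). The expected value of oversized items, counted only in runs where at least two of them finish, is then $o(V)$.

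For $P\sim\Poi(\lambda_j)$, H\"older's inequality gives
\begin{align*}
\lambda_j\Pr[P=k]&=\E\bigl[(\lambda_j-P)\one[P\le k]\bigr]\\
&\le(\lambda_j+3\lambda_j^2)^{1/4}\Pr[P\le k]^{3/4}.
\end{align*}
Since $\Pr[P\le k]\le2F_j(k)\le2V/\lambda_j$, we obtain
\begin{equation}\label{eq:slope}
\lambda_j\Pr[n_j=k]=O\bigl(\sqrt V\,(V/k)^{1/4}\bigr).
\end{equation}

\emph{Bounding the policy.} Simulate an optimal policy as if oversized items never finished. Say it finishes the ordinary set $S$, spends $d$ deletions on ordinary items, and spends $t_j$ on oversized item $j$. Let $J$ maximize $\lambda_jF_j(k-d)$ over oversized items. If there are none, omit the terms involving $J$.

The true run agrees with the simulation until an oversized item $j$ finishes, and this requires $n_j\le t_j$. Given the ordinary sizes, (F3) yields
\[\sum_j\lambda_jF_j(t_j)\le\lambda_JF_J(k-d)\le V.\]
In particular the runs differ with probability at most $V/k$, in which case the ordinary items are still worth at most $10V$. Hence
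\begin{equation}\label{eq:phantom}
A\le\E\bigl[\lambda(S)+\lambda_JF_J(k-d)\bigr]+o(V).
\end{equation}

\emph{Constructing an order.} Draw $(S,d,J)$ from a simulation with independent sizes. Delete $S$ by decreasing value and then delete $J$. With $n$ now denoting the true sizes, put $Z=(n(S)-d)^+$. Lemma~\ref{lem:mart} and (F2) give $\E Z\le2\sqrt{10V}$. By (F3) and \eqref{eq:slope}, the expected value obtained from $J$ is at least $\E\lambda_JF_J(k-d)-o(V)$.

If $|S|\le k/2$, then $S$ fits with probability at least $1-20V/k$. Otherwise at most $Z$ of its items remain unfinished. These are the least valuable ones, so together they are worth at most $20VZ/k$. In both cases the expected loss on $S$ is $o(V)$. This random order thus attains the right side of \eqref{eq:phantom} up to $o(V)$.
\end{proof}

\subsection{Reduction to a Gaussian Problem}
Let $B$ be a standard Brownian motion and $Y=B(1)$. Define $z_q$ by $\bP(z_q)=q$, with $z_1=-\infty$. Fix $\ell>0$. For $0<s<1$, $L\ge\ell$, and $0<q\le q'\le1$, put
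\begin{multline}\label{eq:Gamma}
\Gamma(s,L,q,q')=\sup_E\bigl\{\ell\Pr[E]-L\Pr[E,Y>z_q]\\
+\ell\Pr[E^c,Y\le z_{q'}]\bigr\}.
\end{multline}
The supremum is over events $E$ for which $(\one_E,B(s))$ is independent of $Y-B(s)$. Write $\kappa(t)=\ell/\max(t,\ell)$. The next lemma is proved in the last subsection.

\begin{lemma}\label{lem:gauss}
We have $\Gamma(s,L,\kappa(x),\kappa(x'))\le\eta(1-\ell)$ in both of the following cases.
\begin{enumerate}
\item[(a)] $\ell\le x\le1/3$, $s=1-x$, $L=x$, and $x'=x-\ell$.
\item[(b)] $1/3<a<2/3$, $x=\min(a,1-a)\ge\ell$, $s=a$, $L=1-a$, and $x'=\min(x-\ell,(1-a)/2)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:positive}
If $k\to\infty$ and $V/k\to1-\ell>0$, then $\limsup A/k\le(1+\eta)(1-\ell)$.
\end{lemma}
\begin{proof}
Since $A\le k$, we may assume $\ell>0$. We pass to subsequences freely. Fix an optimal deterministic policy.

\emph{Step 1: One Poisson process.}
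Call an item \emph{big} if $\lambda_i>k^{0.9}$ and \emph{small} otherwise. For big $i$ let $c_i=\lfloor(1-k^{-0.4})\lambda_i\rfloor$, and replace the law of $n_i$ by that of $\max(c_i+1,\Poi(\lambda_i))$. By a Chernoff bound, the change in total variation is at most $2\exp(-k^{0.1}/2)$ for each touched item. Items with $\lambda_i>2k$ contribute $o(1)$ in expectation under either law, and the others contribute at most $2k^2$ to any run. So the policy's expected value changes by $o(1)$.

A big item becomes \emph{committed} when it receives its $c_i$th deletion. Nothing about its size has been observed before then. We can therefore generate these sizes from consecutive increments of one rate-one Poisson process $\Pi$, assigning the next interval of length $\lambda_i$ to item $i$ when it commits.

Let $T$ be the final set of committed items. Define $S,d,\Delta$ for the small items as in Lemma~\ref{lem:mart}. Then
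\begin{equation}\label{eq:budget}
\lambda(T)+d\le k+O(k^{0.6}),\qquad\E\Delta\le k^{0.95}.
\end{equation}

\emph{Step 2: Only full sets help.}
Call a set of big items \emph{full} if its total value is within $k^{0.7}$ of $k$. Suppose $T$ is not full. Remove items from $S$ until $\lambda(T)+\mu(S)\le k-k^{0.7}$. By \eqref{eq:budget} this discards value at most $\Delta+O(k^{0.9})$. With fresh sizes, what remains of $T\cup S$ fits with probability $1-O(k^{-0.4})$ by Chebyshev's inequality. Hence the run had value at most $V+\Delta+o(k)$.

If $T$ is full, then \eqref{eq:budget} gives $\lambda(S)\le\Delta+o(k)$. Let $k\Lambda$ be the total value of the unfinished items of $T$. We conclude that
\[A/k\le1-\ell+g+o(1),\quad g=\E\bigl[\one[T\text{ full}](\ell-\Lambda)\bigr].\]
It remains to prove $g\le\eta(1-\ell)+o(1)$. We do so conditionally on arbitrary values of the small sizes, which are independent of $\Pi$. After this conditioning, the identity of each committed item is determined by the sizes of those committed earlier. In particular the first one is fixed. If there is none, then $g=0$.

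\emph{Step 3: Constraints on full sets.}
For any full set $T$, define
\[x(T)=\min_{i\in T}\lambda_i/k,\qquad q(T)=\Pr[\Poi(\lambda(T))>k].\]
Consider deleting $T$ with its least valuable item last. The other items fit with high probability, so $V/k\ge1-x(T)q(T)-o(1)$. Uniformly over full sets, then,
\begin{equation}\label{eq:risk}
x(T)q(T)\ge\ell-o(1).
\end{equation}
Say that the run \emph{overflows} if $\Pi(\lambda(T))>k$. In that case $\Lambda\ge x(T)$.

Let $\mathcal T$ be the family of full sets containing the first committed item. If it is empty, then $g=0$. If that item alone is full, then $\mathcal T$ has no other member and \eqref{eq:risk} gives $g\le o(1)$. Otherwise every member has at least two items. Let $T^*\in\mathcal T$ maximize $x(T)$. Assume that $x(T^*)\to x\in[\ell,1/2]$ and that the first committed item has value $(a+o(1))k$.

Call $T\in\mathcal T$ \emph{high} if $x(T)\ge x(T^*)-2k^{-0.3}$ and \emph{low} otherwise. The least valuable item of a low set $T$ is not in $T^*$. Substitute it for the least valuable item of $T^*$. The new set has value at most $k-k^{0.7}$, so it fits with high probability. Thus $V/k\ge1-x+x(T)-o(1)$, that is,
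\begin{equation}\label{eq:swap}
x(T)\le x-\ell+o(1)\quad\text{for all low }T.
\end{equation}

\emph{Step 4: The case $x\le1/3$.}
Put $x'=x-\ell$ and $Y_k=(\Pi(k)-k)/\sqrt k$. For deterministic $t$ with $|t-k|\le k^{0.7}$, we have $\Pi(t)-\Pi(k)=t-k+o(\sqrt k)$ in probability. Also, overflow is monotone in $\lambda(T)$. Apply \eqref{eq:risk} to the high set and the low set of least total value. Outside an event of probability $o(1)$, a high set then overflows if $Y_k>z_{\kappa(x)}$, and a low set overflows if $Y_k>z_{\kappa(x')}$. In the second situation $\Lambda\ge\ell-o(1)$.

Let $E$ be the event that the final set is high. We have shown that
\begin{multline}\label{eq:g}
g\le\ell\Pr[E]-L\Pr[E,Y_k>z_{\kappa(x)}]\\
+\ell\Pr[E^c,Y_k\le z_{\kappa(x')}]+o(1),
\end{multline}
with $L=x$. Once the committed set is full, no further item can commit. The last item to commit in a high set has value at least $(x-o(1))k$. So $E$ is determined by $\Pi$ on $[0,s_kk]$, for some $s_k\to1-x$.

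Take a subsequential weak limit of $\one_E$, $(\Pi(s_kk)-s_kk)/\sqrt k$, and $Y_k$. Independence of the final increment is preserved, so the limiting event is admissible in \eqref{eq:Gamma}. Lemma~\ref{lem:gauss}(a) now bounds $g$.

\emph{Step 5: The case $x>1/3$.}
Now high sets are pairs and $x=\min(a,1-a)$. Every pair in $\mathcal T$ has $x(T)\to x$, so low sets have at least three items by \eqref{eq:swap}. They therefore satisfy $x(T)\le x'+o(1)$, where $x'=\min(x-\ell,(1-a)/2)$.

Let $U$ be the event that $T$ is high and its first item is unfinished when its second commits. Before a second item commits, the run is deterministic for as long as the first is unfinished. So $U$ is empty, or it says that the first size exceeds a fixed threshold, and it determines the pair $T$. Both $U$ and the overflow of this pair are increasing in the two independent increments of $\Pi$. They are thus positively correlated (Harris's inequality). The contribution of $U$ to $g$ is at most $\Pr[U](\ell-x(T)q(T))\le o(1)$.

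Let $E$ be the event that $T$ is high and $U$ fails. On $E$, an overflow leaves the second item unfinished, so $\Lambda\ge1-a-o(1)$. Hence \eqref{eq:g} holds with $L=1-a$. The event $E$ is determined by the first increment, of length $(a+o(1))k$. Passing to the limit as before, Lemma~\ref{lem:gauss}(b) bounds $g$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}
We first compare two Gaussian probabilities.

\begin{lemma}\label{lem:power}
Let $X,Y$ be jointly normal and standard with correlation $1/\sqrt2$. Put $I_q(u)=\Pr[X<u,Y>z_q]$. Then $I_q(0)=q^2/2$. If $u\le0$, $0<q\le1/2$, and $q\le y<1$, then
\[\frac{I_y(u)}{I_y(0)}\le\Bigl(\frac{I_q(u)}{I_q(0)}\Bigr)^{q/y}.\]
\end{lemma}
\begin{proof}
With $c=-\sqrt2u$ we have $I_q(u)=\int_{z_q}^\infty\varphi(v)\bP(v+c)\,dv$, which gives the value at $0$. Define
\[R(z)=\frac{\bP(z)\Pr[Y>z\mid X=u]}{\Pr[Y>z\mid X<u]},\]
where $\Pr[Y>z\mid X=u]=\bP(\sqrt2z-u)$. Then $R(0)=1$ and $q\,\partial_u\log I_q(u)=R(z_q)\varphi(u)/\Phi(u)$. We show that $R$ is nonincreasing on $z\ge0$ and at least $1$ on $z\le0$. It follows that $R(z_q)\le R(z_y)$, and integrating from $u$ to $0$ proves the lemma.

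Let $h=\varphi/\bP$. The identity $1/h(v)=\int_0^\infty e^{-vt-t^2/2}dt$ shows that $h$ is increasing and log-concave. After rescaling $t$, it also shows that $h(v)/v$ decreases on $v>0$.

Suppose $z\ge0$. Since $h(v+c)/h(v)$ is nonincreasing,
\begin{align*}
\bP(z)\bP(z+c)&=\int_z^\infty\!\varphi(v)\bP(v+c)\Bigl(1+\frac{h(v+c)}{h(v)}\Bigr)dv\\
&\le\Bigl(1+\frac{h(z+c)}{h(z)}\Bigr)\Pr[X<u,Y>z].
\end{align*}
So the hazard rate at $z$ of $Y$ given $X<u$ is at most $h(z)+h(z+c)$. Therefore
\[(\log R)'(z)\le h(z+c)-\sqrt2\,h(\sqrt2z-u)\le0,\]
because $h(z+c)\le\sqrt2\,h(z/\sqrt2-u)$.

Suppose $z\le0$, and let $Q(t)=\Phi(\Phi^{-1}(t)-\sqrt2z)$. The derivative of $\log Q$ with respect to $\log t$ is $h(\sqrt2z-v)/h(-v)$, where $v=\Phi^{-1}(t)$. It is nonincreasing by the log-concavity of $h$. For $0<r<1$ the ratio $Q(rt)/Q(t)$ is thus nondecreasing in $t$, and so is at most $Q(r)$. Integrating over $r$ at $t=\Phi(u)$ gives
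\[\frac{\Pr[Y>z\mid X<u]}{\Pr[Y>z\mid X=u]}\le\int_0^1Q(r)\,dr=\bP(z).\]
This says that $R(z)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The only numerical fact about $\eta$ that we use is $\eta\ge0.086$. Put $X=B(s)/\sqrt s$ and $\sin^2\theta=s$. The objective in \eqref{eq:Gamma} equals
\begin{equation}\label{eq:alt}
\ell(1-q')+\ell\Pr[E,Y>z_{q'}]-L\Pr[E,Y>z_q].
\end{equation}
By the log-concavity of $\Phi$, the ratio of $\Pr[Y>z_q\mid X]$ to $\Pr[Y>z_{q'}\mid X]$ is nondecreasing in $X$. So it suffices to consider $E=\{X<u\}$. Such an event remains admissible when $s$ grows. Thus $\Gamma$ is nondecreasing in $s$, and it is clearly nonincreasing in $L$, $q$, and $q'$.

When $L=x$ and $q=\ell/x$, we have
\begin{equation}\label{eq:H}
\frac\Gamma x=\sup_u\bigl\{C_\theta(u,z_q)+q\Pr[X\ge u,Y\le z_{q'}]\bigr\},
\end{equation}
and the desired bound reads $\Gamma/x\le\eta(1/x-q)$.

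\emph{Case (a).}
By \eqref{eq:alt}, the value of \eqref{eq:H} at $q'=q$ is at most $q(1-q)\le1/4<3\eta$. This settles $x\le1/4$. For $x>1/4$ we have $\theta<\pi/3$, so \eqref{eq:plackett} bounds the value at $q'=1$ by $1/6<2\eta$. This settles $q\ge1/2$, where $\kappa(x')=1$.

For $q<1/2$ we have $\kappa(x')=v:=q/(1-q)$. The expression \eqref{eq:H} is convex in $q'$, because the probability in it has increasing derivative $-\Pr[X\ge u\mid Y=z_{q'}]$. Since $v=(1-v^2)q+v^2$,
\[\frac\Gamma x\le(1-v^2)q(1-q)+\frac{v^2}6\le\frac{6v-4v^2}{6(1+v)}.\]
This is at most $0.086(3-q)=0.086(3+2v)/(1+v)$, because $4v^2-4.968v+1.548$ has negative discriminant.

\emph{Case (b) with $a\le1/2$ and $\ell\ge1/4$.}
Here $\kappa(x')=1$. By monotonicity and \eqref{eq:eta},
\begin{align*}
\Gamma\le\Gamma(\tfrac12,\tfrac12,2\ell,1)&=\tfrac12\sup_uC_{\pi/4}(u,z_{2\ell})\\
&\le\eta(1-\ell).
\end{align*}
This is the case in which the bound is attained.

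\emph{Case (b) with $a\le1/2$ and $\ell<1/4$.}
If $a<(1+2\ell)/3$, raise $a$ to that value. This increases $s$, $x$, and $x'$ and decreases $L$, so $\Gamma$ does not decrease. We may thus assume that $x'=(1-a)/2\le a-\ell$. We may also raise $s$ to $1/2$.

Put $y=\ell/x'$ and $w=a/x'-1$. Then $0<y\le w\le1$, $y<1$, $q'=y$, and $q=y/(1+w)\le1/2$. Also $L=2x'$ and $1-\ell=x'(3+w-y)$. By \eqref{eq:alt}, it suffices to show for every $u$ that
\begin{equation}\label{eq:goal}
\begin{split}
G(u)&:=y(1-y)+yI_y(u)-2I_q(u)\\
&\le0.258+0.086(w-y).
\end{split}
\end{equation}

First let $u\le0$. Lemma~\ref{lem:power} gives
\begin{align*}
yI_y(u)-2I_q(u)&\le\max_{v\ge0}\bigl\{\tfrac12y^3v^{1/(1+w)}-q^2v\bigr\}\\
&=\frac{y^4w}4\Bigl(\frac{y(1+w)}2\Bigr)^{(1-w)/w}.
\end{align*}
The last factor is at most $w^{1-w}\le w(2-w)$, by Bernoulli's inequality. Hence
\[G(u)\le y(1-y)+y^4w^2(2-w)/4.\]

If $y\le0.7$, the derivative of this bound in $w$ is at most $y^4/3<0.086$. So we need only check $w=y$, where the bound is $f(y)=y-y^2+y^6/2-y^7/4$. The function $f$ is concave on $[0,0.7]$, with $f(0.55)<0.25754$ and $0<f'(0.55)<0.0026$. Its tangent at $0.55$ shows that $f<0.258$ on this interval.

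If $y\ge0.7$, use $w^2(2-w)\le w$. The resulting bound is linear in $w$. Its values at $w=y$ and $w=1$ are
\begin{gather*}
\tfrac14+\tfrac14(1-y)(3y-1-y^2-y^3-y^4),\\
\tfrac14+\tfrac14(1-y)(3y-1-y^2-y^3).
\end{gather*}
The final factors are concave, and their tangents at $0.7$ bound them on $[0.7,1]$ by $0.027$ and $0.31$. So \eqref{eq:goal} holds at both endpoints.

Now let $u\ge0$. Rewrite $G$ and use $2\ge1+w$ and \eqref{eq:plackett}:
\begin{align*}
G(u)&=y\Phi(u)-2I_q(u)+y\Pr[X\ge u,Y\le z_y]\\
&\le(1+w)C_{\pi/4}(u,z_q)+y(1-y)^2/2\\
&\le(1+w)e^{-z_q^2/2}/8+y(1-y)^2/2.
\end{align*}
If $y\ge3/4$, bound the exponential by $1$. The worst case for \eqref{eq:goal} is then $w=1$. There it holds because
\[y(1-y)^2/2\le\tfrac3{32}(1-y)\le0.008+0.086(1-y).\]

If $y\le3/4$, note that $e^{-z_q^2/2}$ has second derivative at most $-2\pi$ in $q$. Hence
\[e^{-z_q^2/2}\le1-3(q-\tfrac12)^2\le\tfrac23+\tfrac45q,\]
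and $G(u)\le(1+w)/12+y/10+y(1-y)^2/2$. Since $1/12<0.086$, it suffices that $0.186y+y(1-y)^2/2\le0.172$. The left side is increasing and is below $0.163$ at $y=3/4$. This completes the proof of \eqref{eq:goal}.

\emph{Case (b) with $a>1/2$.}
Here $L=x=\cos^2\theta$ with $\theta>\pi/4$, and $x'\le x/2$. We may therefore take $q'=\min(1,2q)$. With $q$ and $q'$ fixed, write $H(\theta)$ for the right side of \eqref{eq:H}. The case $a=1/2$, applied with $q/2$ in place of $\ell$, gives $H(\pi/4)\le\eta(2-q)$.

By \eqref{eq:plackett}, the first term in \eqref{eq:H} grows in $\theta$ at rate at most $1/(2\pi)$, and the second term is nonincreasing. Also $1/x-2=\tan^2\theta-1\ge4(\theta-\pi/4)$ and $4\eta>1/(2\pi)$. Therefore
\[H(\theta)\le\eta(2-q)+\frac{\theta-\pi/4}{2\pi}\le\eta\Bigl(\frac1x-q\Bigr).\qedhere\]
\end{proof}

\end{document}
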